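# Noise-contrastive estimation: A short consistency proof for unnormalized statistical models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency theorem for noise-contrastive estimation. One application of $\ln t\le t-1$ shows that a model which nearly maximizes the limiting objective is close to the data density, whether or not the model is normalized. Consistency follows without Taylor expansions, compactness, or continuity of the objective. The original statement omits an identifiability condition, and we show that it is false without one, even for a smooth one-to-one parameterization. The condition we use is necessary and sufficient for all approximate maximizers to be consistent. From the original conditions alone, we obtain the theorem globally for log-linear models and locally for all models.

## 1 Introduction

Noise-contrastive estimation (NCE) fits an unnormalized model by training it to tell data from noise. The main theorem of Gutmann and Hyvärinen (2010), their Theorem 2, says that the estimator is consistent, normalization constant included.

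Uniform convergence of the sample objective is a hypothesis of that theorem. The work therefore lies in showing that the limiting objective $J$ has a *well-separated* maximum: outside any ball around the true parameter, $J$ must stay a fixed amount below its maximal value.

The original paper omits its proofs. The journal version (Gutmann & Hyvärinen, 2012) argues by second-order expansions, which describe $J$ only locally. Later treatments use compactness together with continuity or smoothness (Ma & Collins, 2018; Uehara et al., 2018). Riou-Durand and Chopin (2018) adapt the argument of Wald (1949) to prove a variant with dependent noise and other hypotheses. The shortest complete route that we know of has four steps:

1. Write $J$ as a Bregman divergence or a cross-entropy, to identify its maximizer (Gutmann & Hirayama, 2011; Ma & Collins, 2018).
2. Show that $J$ is continuous, or at least upper semicontinuous.
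3. Use compactness to turn uniqueness into separation.
4. Compare $J$ with the sample objective (van der Vaart, 1998, Theorem 5.7).

Here, we replace the first three steps by a one-line inequality and the summation of a series. The entire consistency proof is Lemma 1 and the first half of the proof of Theorem 2. It uses no result about NCE, divergences or M-estimators.

The theorem as printed is false, so no proof can establish it word for word. We prove it under the weakest identifiability condition that makes all approximate maximizers consistent, and we determine what the printed conditions give by themselves.

Section 2 defines the estimator and proves its properties. Section 3 gives the counterexamples, and Section 4 concludes.

## 2 Noise-contrastive estimation

### 2.1 Definition of the estimator

The model is a family of measurable functions $p_m(.;\theta):\mathbb R^n\to[0,\infty)$, indexed by an arbitrary set $\Theta\subseteq\mathbb R^m$. They need not integrate to one. Typically $\theta=(\alpha,c)$ and $\ln p_m=\ln p_m^0(.;\alpha)+c$. The data pdf is $p_d=p_m(.;\theta^\star)$ with $\theta^\star\in\Theta$, and the noise pdf is $p_n$.

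Let $\mathbf x\sim p_d$ and $\mathbf y\sim p_n$ be independent, and let $(\mathbf x_t,\mathbf y_t)$, $t=1,\dots,T$, be independent copies of this pair. Put $h=p_m/(p_m+p_n)$, with $h=1$ where $p_n=0$, and

$$J_T(\theta)=\frac1{2T}\sum_t\big\{\ln h(\mathbf x_t;\theta)+\ln[1-h(\mathbf y_t;\theta)]\big\},\qquad J(\theta)=\mathrm E\,J_T(\theta).\tag{1}$$

The summands are nonpositive, so $J$ is defined in $[-\infty,0]$. We call $\hat\theta_T$ an *approximate maximizer* if

$$\eta_T=\sup_\theta J_T(\theta)-J_T(\hat\theta_T)\xrightarrow{P}0 .$$

The NCE estimator is the case $\eta_T=0$. Suprema and estimators are taken to be measurable; otherwise one uses outer probability.

### 2.2 Connection between the objective and the density

For a function $q\ge0$, define on the set $S=\{p_n>0\}$

$$L(q)=p_d\ln\frac{q}{q+p_n}+p_n\ln\frac{p_n}{q+p_n},\qquad R_q=\frac{p_d+p_n}{q+p_n},$$

with $0\ln0=0$. As a functional of $f=\ln q$, the limiting objective is $\tilde J(f)=\frac12\int_S L(q)$, so that $J(\theta)=\tilde J(\ln p_m(.;\theta))$. The value $\tilde J(\ln p_d)$ is finite, because $\ln(1+t)\le t$ gives $L(p_d)\ge-(p_d+p_n)$.

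Let $\varphi(t)=t-1-\ln t$. This function vanishes at $1$ and grows strictly as $t$ moves away from $1$ in either direction. Hence $\varphi\ge 0$, and $\varphi(t_k)\to0$ forces $t_k\to1$.

**Lemma 1 (Basic inequality).** *For every measurable $q:\mathbb R^n\to[0,\infty)$,*

$$\mathrm E\,\varphi(R_q(\mathbf y))\le2\,[\tilde J(\ln p_d)-\tilde J(\ln q)].\tag{2}$$

*Proof.* Write $R=R_q$. By definition, $p_d-qR=p_n(R-1)$. The inequality $\ln t\le t-1$ gives $a\ln(a/b)\ge a-b$ for $a,b\ge0$, where the left side is $0$ if $a=0$ and $+\infty$ if $a>b=0$. Therefore

$$L(p_d)-L(q)=p_d\ln\frac{p_d}{qR}-p_n\ln R\ \ge\ p_d-qR-p_n\ln R=p_n\,\varphi(R).$$

Integrate over $S$. ∎

The inequality holds point by point, and the integral of $q$ never enters. This is why NCE needs no normalization constraint.

### 2.3 Properties of the estimator

Gutmann and Hyvärinen (2010) assume the following:

**(a)** $p_n>0$ wherever $p_d>0$.

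**(b)** $\Delta_T=\sup_\theta|J_T(\theta)-J(\theta)|\xrightarrow{P}0$.

**(c)** The matrix $\mathcal I=\int\mathbf g\mathbf g^\top P\,p_d$ has full rank, where $P=p_n/(p_d+p_n)$ and $\mathbf g=\nabla_\theta\ln p_m(.;\theta)|_{\theta^\star}$.

Condition (b) presupposes that $J$ is finite. Condition (c) presupposes that $\ln p_m(\mathbf x;.)$ is almost surely differentiable at $\theta^\star$. The missing condition is that the density determines the parameter, also in the limit:

**(d)** For any sequence $\theta_k\in\Theta$, if $p_m(\mathbf y;\theta_k)\to p_d(\mathbf y)$ almost surely, then $\theta_k\to\theta^\star$.

Condition (d) concerns the parameterization and does not involve the objective. Section 2.4 verifies it in the usual settings.

We begin with the nonparametric statement. Functions which agree almost everywhere on $S$ are identified, since $\tilde J$ cannot distinguish them. Under (a), $S$ carries all of $p_d$.

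**Theorem 1 (Nonparametric estimation).** *The unique maximizer of $\tilde J$ is $\ln p_d$. No other $f$ with $\tilde J(f)$ finite is a local maximum or minimum, even with respect to uniformly small perturbations.*

*Proof.* The left side of (2) is nonnegative, and it vanishes only if $R_q=1$, that is $q=p_d$, almost everywhere on $S$. This proves the first claim.

For the second, $\partial_sL(e^s)=p_n(p_d-e^s)/(e^s+p_n)$ has the sign of $\ln p_d-s$. If $\tilde J(f)$ is finite, then $f$ is finite at almost every point of $S$ where it differs from $\ln p_d$. Moving $f$ at those points towards $\ln p_d$ by $\min(\epsilon,|f-\ln p_d|)$ strictly raises $\tilde J$. Moving it away by $\epsilon$ strictly lowers $\tilde J$. ∎

The main theorem follows directly from the lemma.

**Theorem 2 (Consistency).** *Assume (a) and (b). If (d) holds, then $\hat\theta_T\xrightarrow{P}\theta^\star$ for every approximate maximizer, and in particular for the NCE estimator. If (d) fails, some approximate maximizer is inconsistent.*

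*Proof.* Assume (d), fix $\epsilon>0$, and let

$$\delta=\inf\{J(\theta^\star)-J(\theta):\ \|\theta-\theta^\star\|\ge\epsilon\}.$$

Suppose that $\delta\le0$. Choose $\theta_k$ with $\|\theta_k-\theta^\star\|\ge\epsilon$ and $J(\theta^\star)-J(\theta_k)\le2^{-k}$, and write $R_k$ for $R_q$ with $q=p_m(.;\theta_k)$. By (2), the nonnegative series $\sum_k\varphi(R_k(\mathbf y))$ has finite mean, so its terms tend to zero almost surely. Thus $R_k(\mathbf y)\to1$, which means $p_m(\mathbf y;\theta_k)\to p_d(\mathbf y)$. This contradicts (d), so $\delta>0$. Since

$$J(\theta^\star)-J(\hat\theta_T)\le J_T(\theta^\star)-J_T(\hat\theta_T)+2\Delta_T\le\eta_T+2\Delta_T,\tag{3}$$

we obtain $\Pr(\|\hat\theta_T-\theta^\star\|\ge\epsilon)\le\Pr(\eta_T+2\Delta_T\ge\delta)\to0$. This proves consistency.

For the converse, let the sequence $\theta_k$ violate (d). By (a), the densities converge almost surely at the data points as well as at the noise points. For each fixed $T$, therefore, $J_T(\theta_k)\to J_T(\theta^\star)$ almost surely, and

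$$\limsup_k|J(\theta_k)-J(\theta^\star)|\le2\Delta_T .$$

The left side is a constant, so it is zero by (b). Now take $\hat\theta_T=\theta_T$. Since $J\le J(\theta^\star)$ by (2), we have $\eta_T\le2\Delta_T+J(\theta^\star)-J(\theta_T)\xrightarrow{P}0$. This approximate maximizer does not converge to $\theta^\star$. ∎

Condition (c) was not needed. Even without (d), inequalities (2) and (3) bound $\mathrm E_{\mathbf y}\,\varphi(R_q(\mathbf y))$ for the fitted model by $2\eta_T+4\Delta_T$. In this sense the density is estimated consistently under (a) and (b) alone. The version with $\nu$ noise points per data point (Gutmann & Hyvärinen, 2012) has the same proof, with $\nu p_n$ in place of $p_n$ in $h$, $L$ and $R_q$.

For completeness, we derive the limit law from consistency. This is the classical linearization argument, under the regularity condition of Riou-Durand and Chopin (2018), and we claim no novelty for it. Write $\ell=\ln p_m$.

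**Theorem 3 (Asymptotic normality).** *Assume (a) to (d), and let $\hat\theta_T$ maximize $J_T$. Suppose that $\ell(\mathbf u;.)$ is twice continuously differentiable on a ball $B\subseteq\Theta$ around $\theta^\star$ for $\mathbf u\in S$, and that $\int_S M\sup_Bp_m<\infty$, where $M=\sup_B(\|\nabla\ell\|^2+\|\nabla^2\ell\|)$. Then $\sqrt T(\hat\theta_T-\theta^\star)$ converges in law to $N(0,\Sigma)$, with*

$$\Sigma=\mathcal I^{-1}-2\,\mathcal I^{-1}\mu\mu^\top\mathcal I^{-1},\qquad\mu=\int\mathbf gP\,p_d .$$

*Proof.* The vector $2\nabla J_T$ is a sample mean of copies of $\psi=[(1-h)\nabla\ell](\mathbf x)-[h\nabla\ell](\mathbf y)$, whose Jacobian is

$$D\psi=[(1-h)\nabla^2\ell](\mathbf x)-[h\nabla^2\ell](\mathbf y)-\sum_{\mathbf u=\mathbf x,\mathbf y}[h(1-h)\nabla\ell\,\nabla\ell^\top](\mathbf u).$$

At $\theta^\star$ we have $1-h=P$ and $hp_n=Pp_d$. Both $h(1-h)(p_d+p_n)$ and $(1-h)^2p_d+h^2p_n$ then equal $Pp_d$. Hence, at $\theta^\star$,

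$$\mathrm E\,\psi=0,\qquad\mathrm E\,D\psi=-\mathcal I,\qquad\operatorname{Cov}\psi=\mathcal I-2\mu\mu^\top .$$

By Theorem 2, with probability tending to one, $0=2\nabla J_T(\theta^\star)+H_T(\hat\theta_T-\theta^\star)$, where $H_T$ is the average of $2\nabla^2J_T$ over the segment from $\theta^\star$ to $\hat\theta_T$.

On $B$ we have $\|D\psi\|\le M(\mathbf x)+M(\mathbf y)\sup_Bh(\mathbf y;.)$, which is integrable because $hp_n\le p_m$. By dominated convergence, $\mathrm E\sup_{\|\theta-\theta^\star\|\le r}\|D\psi(\theta)-D\psi(\theta^\star)\|\to0$ as $r\to0$. Consistency and the law of large numbers now give $H_T\xrightarrow{P}-\mathcal I$. The central limit theorem and Slutsky's lemma finish the proof. ∎

### 2.4 Choice of the parameterization

Condition (d) holds under the usual compactness assumptions. It also follows from (c), globally for log-linear models and locally in general.

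**Proposition 1 (Identifiability).** *Assume (a).*

1. *If $\Theta$ is compact, $p_m(\mathbf y;.)$ is almost surely continuous, and only $\theta=\theta^\star$ gives $p_m(\mathbf y;\theta)=p_d(\mathbf y)$ almost surely, then (d) holds.*
2. *If (c) holds and $\ln p_m(\mathbf u;\theta)$ is affine in $\theta$ wherever $p_d(\mathbf u)>0$, then (d) holds.*
3. *If (c) holds, there is a $\rho>0$ such that (d) holds for sequences in $\Theta_\rho=\{\theta\in\Theta:\|\theta-\theta^\star\|\le\rho\}$.*

*Proof.* Let $\theta_k$ satisfy the premise of (d). By (a), $\ln p_m(\mathbf x;\theta_k)\to\ln p_d(\mathbf x)$ almost surely.

1\. By continuity, every limit point $\theta$ of the sequence satisfies $p_m(\mathbf y;\theta)=p_d(\mathbf y)$ almost surely, so it equals $\theta^\star$.

2\. We have $(\theta_k-\theta^\star)^\top\mathbf g(\mathbf u)\to0$ on a set of $p_d$-probability one. By (c), the vectors $\mathbf g(\mathbf u)$ from that set span $\mathbb R^m$. Hence $\theta_k\to\theta^\star$.

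3\. Put $d(\theta)=\mathrm E\min(1,|\ln p_m(\mathbf x;\theta)-\ln p_d(\mathbf x)|)$. Bounded convergence gives $d(\theta_k)\to0$, so it suffices to find $\rho,\kappa>0$ with $d(\theta)\ge\kappa\|\theta-\theta^\star\|$ on $\Theta_\rho$. If there were none, there would be positive $t_j\to0$ and unit vectors $\mathbf v_j\to\mathbf v$ with $d(\theta^\star+t_j\mathbf v_j)/t_j\to0$. Fatou's lemma would give $\mathrm E|\mathbf v^\top\mathbf g(\mathbf x)|=0$. Then $\mathbf v^\top\mathcal I\mathbf v=0$, contrary to (c). ∎

**Corollary 1.** *Assume only (a) to (c). For log-linear models, the NCE estimator is consistent. For every model, there is a $\rho>0$ such that maximizers of $J_T$ over $\Theta_\rho$ are consistent, and a global maximizer $\hat\theta_T$ is consistent if and only if $\Pr(\hat\theta_T\in\Theta_\rho)\to1$.*

*Proof.* Apply Theorem 2 to $\Theta$ in the log-linear case, and to $\Theta_\rho$ in general. In the latter case, its proof gives $J(\theta^\star)-J(\theta)\ge\delta>0$ for $\epsilon\le\|\theta-\theta^\star\|\le\rho$. By (3), a global maximizer lies in this set with probability tending to zero, which gives the last claim. ∎

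## 3 Counterexamples

### 3.1 A model with symmetries

In the ICA model of Gutmann and Hyvärinen (2010), $\ln p_m(\mathbf x;\theta)=-\sqrt2\sum_i|\mathbf b_i\mathbf x|+c$. Changing the sign of a row $\mathbf b_i$ leaves $J_T$ unchanged. On a parameter set closed under sign changes, every maximizer near $\theta^\star$ thus has a twin far from $\theta^\star$. One might regard such symmetries as tacitly excluded. The next example shows that excluding them is not enough.

### 3.2 A one-to-one model

Let $p_d=p_n=1/4$ on $[-1,1]^2$. On this square, put

$$\ln p_m(\mathbf u;\alpha,c)=u_1\sin\alpha+u_2\sin2\alpha+c,\qquad(\alpha,c)\in\Theta=(-\pi,\pi)\times[-4,4].$$

The true parameter $\theta^\star=(0,-\ln4)$ is an interior point. The figure-eight curve $(\sin\alpha,\sin2\alpha)$ is injective on $(-\pi,\pi)$, so distinct parameters give distinct functions.

Condition (a) is clear. The summands of $J_T$ are uniformly bounded and uniformly Lipschitz on the bounded set $\Theta$, so (b) follows from the law of large numbers on finite nets. Condition (c) holds because $\mathbf g=(u_1+2u_2,1)^\top$ and $\mathcal I=\operatorname{diag}(5/6,1/2)$. Condition (d) fails as $\alpha\to\pi$ with $c=-\ln4$.

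**Proposition 2 (Inconsistency).** *For every $T$, with probability at least $1/2$, the function $J_T$ has a global maximizer in $\Theta$ with $|\alpha|\ge\pi/2$.*

*Proof.* Let $\alpha$ range over the whole circle, so that the maximum is attained. At $\alpha=\pi$ the function $h$ is constant, and the unique best $c$ is $-\ln4$. At that point,

$$\partial_\alpha J_T=\frac1{4T}\sum_t\big[-(x_{t1}-y_{t1})+2(x_{t2}-y_{t2})\big],$$

which is almost surely nonzero. So all maximizers lie in $\Theta$ almost surely.

Reflecting all sample points by $u_1\mapsto-u_1$ preserves their joint law and turns $J_T(\alpha,c)$ into $J_T(\alpha+\pi,c)$. The events "some maximizer has $\cos\alpha\ge0$" and "some maximizer has $\cos\alpha\le0$" are therefore equally likely. At least one of them always occurs. ∎

Selecting such a maximizer whenever there is one gives an exact NCE estimator which is inconsistent, although (a) to (c) hold.

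## 4 Conclusion

Consistency of NCE follows from the pointwise inequality $L(p_d)-L(q)\ge p_n\varphi(R_q)$. Keeping the remainder $\varphi(R_q)$ gives separation of the maximum directly, so the objective needs no smoothness or continuity analysis. The rank condition serves to make the parameterization locally identifiable, and (d) is its global counterpart.

The ingredients have precedents. Lemma 1 is the textbook proof of Gibbs' inequality with one remainder term kept. Its closest relatives are the exact Bregman representations of Gutmann and Hirayama (2011) and Menon and Ong (2016). Mohanty et al. (2026, Lemma B.5) turn excess logistic loss into a bound on the log-density-ratio error, assuming bounded log-ratios. Pointwise optimization of this objective, as in Theorem 1, appears in Goodfellow et al. (2014). Inequality (3) is the standard step for M-estimators (van der Vaart, 1998). Proving convergence of densities before that of parameters is familiar from likelihood theory (van de Geer, 1993), and the figure eight is the usual example of an injective immersion which is not an embedding. Our contribution is the direct route from (2) to consistency, together with the sharp form of the theorem and the counterexample.
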